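# Near-Optimal Reinforcement Learning with Low Bellman Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Bellman rank is the standard condition under which reinforcement learning is sample-efficient from realizability alone. We determine its minimax sample complexity up to logarithmic factors. For rank $d$, $A$ actions, horizon $H$ and $N$ candidate value functions, we give an algorithm that finds an $\varepsilon$-optimal policy from $\tilde O(dAH^2\log N/\varepsilon^2)$ episodes. This improves the bound of Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017) by a factor of $dH$. It requires neither Bellman completeness nor a norm bound on the factorization. We prove a lower bound that matches in all five parameters simultaneously. We also show that the minimax regret in this model is $\tilde\Theta((dAH^2\log N)^{1/3}T^{2/3})$, which rules out $\sqrt T$ regret under the original definition of Bellman rank. Both lower bounds hold whenever the number of episodes is at most a fixed power of $\min\{N,A^H\}$.

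## 1 Introduction

A central goal of reinforcement learning theory is to explore large state spaces using only a class $\mathcal F$ of candidate value functions. Knowing that $\mathcal F$ contains the optimal function $Q^\star$ is not enough (Krishnamurthy et al., 2016). Jiang et al. (2017) found an additional condition that suffices. Write $\pi_f$ for the greedy policy of $f$, and $V_f(x)=\max_a f(x,a)$.

**Definition (Bellman rank).** The *average Bellman error* of $f$ at layer $h$ under the roll-in $g$ is
$$\mathcal E_h(g,f)=\mathbb E\big[V_f(x_h)-r_h-V_f(x_{h+1})\big],\qquad a_1,\dots,a_{h-1}\sim\pi_g,\quad a_h=\pi_f(x_h).$$
The *Bellman rank* is the largest rank of the matrices $(\mathcal E_h(g,f))_{g,f\in\mathcal F}$, $h\in[H]$.

This quantity, now often called the V-type rank, is small for Block MDPs, low-rank MDPs with unknown features, and reactive POMDPs. The algorithm OLIVE learns all of them. Let $N=|\mathcal F|$, and normalize the total reward to $[0,1]$.

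**Theorem (Jiang et al., 2017).** *If $Q^\star\in\mathcal F$ and the Bellman rank is at most $d$, then OLIVE finds an $\varepsilon$-optimal policy from $\tilde O(d^2AH^3\log N/\varepsilon^2)$ episodes. The hidden factor includes the logarithm of a norm bound on the factorization.*

Tabular instances give a lower bound of $\Omega(dAH/\varepsilon^2)$, which leaves a wide gap. A linear dependence on $d$ is known if $\mathcal F$ is also *Bellman complete*, meaning closed under Bellman backups (Jin et al., 2021). Without completeness, the general bounds that we know of are either at least quadratic in $d$ (Dong et al., 2020; Du et al., 2021; Jin et al., 2021) or polynomially worse in $1/\varepsilon$ (Foster et al., 2023; Liu et al., 2025).

*What is the sample complexity of learning with low Bellman rank? In particular, is the second factor of $d$ the price of giving up completeness?*

**Our Contributions.** We answer both questions.

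- **Near-Optimal Sample Complexity.** We show that $\tilde O(dAH^2\log N/\varepsilon^2)$ episodes suffice under realizability alone.
- **A Matching Lower Bound.** One family of instances forces the whole product $dAH^2\log N/\varepsilon^2$.
- **Minimax Regret.** The same family shows that running our algorithm and then committing to its output is near-optimal for regret.

**Organization.** Section 1.1 states the results and explains the proofs, and Section 1.2 discusses earlier work. Section 2 fixes the model. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

### 1.1 Overview of Contributions

#### 1.1.1 Squared Errors from Threshold Tests

Suppose that hypotheses drawn from a distribution $p$ overestimate their own returns by $\varepsilon$ on average. Low rank then forces $\mathcal E_h(g,f)^2$ to have mean at least $\varepsilon^2/(dH^2)$, for independent $g,f\sim p$ and uniform $h$. So the data of one random roll-in carry evidence against many hypotheses.

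Collecting this evidence is the difficulty. We need the square of a mean, which calls for a batch of episodes, and no single batch size is right. If all entries have size $\varepsilon/(H\sqrt d)$, a batch needs about $dAH^2/\varepsilon^2$ episodes to detect them. If the matrix has $d$ diagonal blocks, even an infinite batch refutes only a $1/d$ fraction of the hypotheses. A fixed batch size that handles the first case pays $d^2$ in the second.

We instead write the square as a mixture of thresholds,
$$z^2=\int_0^\infty \mathbf 1\{|z|\ge\tau\}\,2\tau\,d\tau ,$$
and test one random threshold. A test at threshold $\tau$ costs about $A/\tau^2$ episodes, but thresholds of that order are drawn with probability about $\tau^2$. Every dyadic scale therefore costs about $A$ episodes in expectation. The resulting *audit* flags each hypothesis with probability at least proportional to its squared error, and it rarely flags $Q^\star$. We feed the flags to optimistic exponential weights.

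**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. If $Q^\star\in\mathcal F$ and the Bellman rank is at most $d$, then with probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-optimal policy. The number of episodes it uses is*
$$O\!\left(\frac{dAH^2}{\varepsilon^2}\,\ln\frac{4N}{\delta}\,\ln^2\frac{2dH}{\varepsilon}\right).$$

#### 1.1.2 Lower Bounds

In our hard instances, each hypothesis recommends one of very many corridors. The best corridor gains about $\varepsilon/H$ per step, but there are too many corridors to try one by one.

To keep the rank small, each corridor also offers bets, which end the walk. Bets reveal information about a $1/d$ fraction of the hypotheses. They do so only through a bias of about $\varepsilon/H$ in favor of one of $A-1$ actions.

**Theorem 2.** *Let $d\ge2$, $A\ge3$, $N\ge 3$ and $\varepsilon\le1/10$. Put $n=\lceil dAH^2\ln N/\varepsilon^2\rceil$, and suppose that $n^{12}\le\min\{N,A^H\}$. There is a class $\mathcal F$ of size at most $N$ and a family of MDPs, each with $Q^\star\in\mathcal F$ and Bellman rank at most $d$, with the following property. Any learner that finds an $\varepsilon$-optimal policy with probability $2/3$ on every member needs $\Omega(n)$ episodes.*

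No greedy policy places a bet on its own trajectory. The rank therefore puts no constraint on what happens after a bet, and we can make every bet costly.

**Theorem 3.** *For $T\ge2$, under the assumptions of Theorem 1, there is a learner whose expected regret over $T$ episodes is*
$$O\big((dAH^2\ln(NT)\ln^2T)^{1/3}\,T^{2/3}\big).$$
*Conversely, let $d\ge2$, $A\ge3$, $N\ge3$, $T\ge dAH^2\ln N$ and $T^{12}\le\min\{N,A^H\}$. Then every learner has expected regret $\Omega\big((dAH^2\ln N)^{1/3}T^{2/3}\big)$ on some instance that satisfies those assumptions.*

Conditions on $N$ and $A^H$ of this kind are unavoidable. Evaluating every greedy policy takes $\tilde O(N/\varepsilon^2)$ episodes, and importance sampling from uniform play takes $\tilde O(A^H\log N/\varepsilon^2)$.

### 1.2 Discussion of Results and Related Works

**Exponential Weights and Decoupling.** The closest algorithm is that of Foster et al. (2023), who run optimistic exponential weights on squared batch averages of Bellman residuals. Liu et al. (2025) sharpen their estimator. Both use batches of a fixed length. Our outer loop follows this template, whose optimistic term is due to Zhang (2022). The trace inequality in Lemma 2.2 goes back to Russo and Van Roy (2016). The new step in our upper bound is the audit that replaces the squared batch average.

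**Mixtures of Thresholds.** Representing a loss by threshold tests is the device behind U-calibration (Kleinberg et al., 2023) and proper calibration (Okoroafor et al., 2025). Spending equal effort at every scale of accuracy is known in property testing as Levin's work investment strategy (see Goldreich, 2017). Our audit combines these two ideas.

**Lower Bounds.** Hiding a reward at the leaf of a tree is standard (Krishnamurthy et al., 2016). A cost of order $A\log N/\varepsilon^2$ is familiar, up to a logarithm, from realizable contextual bandits (Agarwal et al., 2012). Our construction joins the two so that their Bellman errors form a low-rank matrix. Its analysis uses the truncated second moment method.

**Stronger Assumptions.** Dong et al. (2020) obtain $\sqrt T$ regret by splicing together the policies of several hypotheses, with a factorization that covers such roll-ins. Theorem 3 shows that some strengthening of the original definition is necessary for this rate. The sample complexity does not improve even if the factorization covers all roll-ins (Remark 5.3). For low-rank MDPs, recent work obtains near-optimal PAC rates by fitting transition models (arXiv:2612.28975). Theorem 1 applies to these MDPs without a model class.

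**Open Directions.** Our sample complexity bounds differ by a factor of $\ln^2(2dH/\varepsilon)$. We do not determine the optimal dependence of the regret on $d$ when the factorization covers all roll-ins. Finally, our results are statistical: like OLIVE, the algorithm enumerates $\mathcal F$.

## 2 Model and Preliminaries

**Episodic Learning.** An MDP has $H$ layers of states and $A$ actions. An episode is a sequence $x_1,a_1,r_1,\dots,x_H,a_H,r_H$, where $x_1$ is drawn from a fixed distribution, $r_h\ge0$ and $\sum_h r_h\le1$. The learner can only run whole episodes.

Let $J(\pi)$ be the expected total reward of $\pi$, and let $J^\star=\sup_\pi J(\pi)$. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^\star-\varepsilon$. The expected regret over $T$ episodes is $TJ^\star$ minus the expected total reward collected.

The learner knows $d\ge1$ and a class $\mathcal F$ of $N$ functions from state-action pairs to $[0,1]$. Greedy policies break ties by a fixed rule, and $V_f(x_{H+1})=0$. We call $v_f=\mathbb E[V_f(x_1)]$ the *claimed value* of $f$. A distribution $p$ on $\mathcal F$ defines the policy that draws $f\sim p$ and follows $\pi_f$ for the episode. We write $J(p)$ for its return.

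Following Jiang et al. (2017), call $f$ *valid* if $\mathcal E_h(g,f)=0$ for all $g$ and $h$. The Bellman equation shows that $Q^\star$ is valid.

**Standard Facts.** We include the short proofs.

**Lemma 2.1 (Jiang et al., 2017).** *For every $f$, $\;v_f-J(\pi_f)=\sum_{h}\mathcal E_h(f,f)$.*

*Proof.* All $H$ expectations are taken under $\pi_f$, and the terms $V_f(x_h)$ telescope. ∎

**Lemma 2.2 (Decoupling).** *Let $\Gamma\in\mathbb R^{\mathcal F\times\mathcal F}$ have rank at most $d$, and let $f,g\sim p$ be independent. Then $(\mathbb E|\Gamma(f,f)|)^2\le d\,\mathbb E[\Gamma(g,f)^2]$.*

*Proof.* Let $X(g,f)=\sqrt{p(g)p(f)}\,\Gamma(g,f)\,s_f$, where $s_f\in\{\pm1\}$ is the sign of $\Gamma(f,f)$. Then $X$ has rank at most $d$. Its trace is at most the sum of its singular values, which is at most $\sqrt d\,\|X\|_F$. ∎

**Lemma 2.3 (Concentration).** *Let $Y_1,\dots,Y_R$ be adapted random variables with conditional means $\mu_1,\dots,\mu_R$. Each of the following holds with probability at least $1-\delta'$.*

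1. *If $Y_t\in[0,1]$, then $\sum_t Y_t\le2\sum_t\mu_t+\ln(1/\delta')$.*
2. *If $Y_t\in[0,1]$, then $\sum_t\mu_t\le2\sum_tY_t+2\ln(1/\delta')$.*
3. *If $Y_t\in[-1,1]$ and $\lambda>0$, then $\lambda\sum_t(\mu_t-Y_t)\le R\lambda^2/2+\ln(1/\delta')$.*

*Proof.* The variables $e^{Y_t-2\mu_t}$, $e^{\mu_t/2-Y_t}$ and $e^{\lambda(\mu_t-Y_t)-\lambda^2/2}$ have conditional mean at most 1. For the first two, use $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. For the third, use Hoeffding's lemma. Now apply Markov's inequality to the products over $t$. ∎

We also use Bernstein's inequality. Suppose $n$ i.i.d. variables have variance at most $\sigma^2$ and lie within $b$ of their mean. Then their average deviates from the mean by at least $\tau$ with probability at most $2\exp(-n\tau^2/(2\sigma^2+2b\tau/3))$.

## 3 Auditing with a Random Threshold

This section gives a procedure that tests all hypotheses under one roll-in.

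> **Algorithm 1: $\mathrm{Audit}(g,h,\beta)$**
>
> 1. Let $q=\lceil\log_2(1/\beta)\rceil$. Draw $j\in\{1,\dots,q\}$ with $\Pr[j\ge k]=2^{1-k}$ for $1\le k\le q$.
> 2. Set $\tau=2^{-j/2}$ and $n_j=\lceil 11A\,2^j\ln(2/\beta)\rceil$.
> 3. Run $n_j$ episodes that play a uniformly random action at layer $h$ and follow $\pi_g$ elsewhere.
> 4. For each $f\in\mathcal F$, let $\bar Z(f)$ be the average over these episodes of
> $$Z(f)=A\cdot\mathbf 1\{a_h=\pi_f(x_h)\}\,\big(V_f(x_h)-r_h-V_f(x_{h+1})\big).$$
> 5. Return the flags $\chi(f)=\mathbf 1\{|\bar Z(f)|\ge\tau\}$.

**Proposition 3.1.** *Let $\beta\in(0,1/4]$, fix $f\in\mathcal F$, and put $z=\mathcal E_h(g,f)$.*

1. *If $z=0$, then $\mathbb E\chi(f)\le\beta$.*
2. *In all cases, $\mathbb E\chi(f)\ge z^2/4-\beta$.*
3. *The audit uses at most $12A\,2^j\ln(2/\beta)$ episodes, and $\mathbb E[2^j]=q+1$.*

*Proof.* The Bellman residual lies in $[-2,1]$, and $a_h=\pi_f(x_h)$ with probability $1/A$. Hence
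$$\mathbb EZ(f)=z,\qquad |z|\le2,\qquad \mathbb EZ(f)^2\le4A,\qquad |Z(f)-z|\le4A.$$
Since $\tau\le1$, Bernstein's inequality gives, for every value of $j$,
$$\Pr\big[|\bar Z(f)-z|\ge\tau\ \big|\ j\big]\le2\exp\!\Big(-\frac{n_j\tau^2}{11A}\Big)\le\beta. \tag{1}$$
This proves the first claim.

The second claim is trivial if $z^2/4<\beta$. Otherwise, let $k\ge1$ be the least integer with $2^{-k}\le z^2/4$. Then $k\le q$. Also $\Pr[j\ge k]=2^{1-k}\ge z^2/4$, by minimality if $k>1$ and because $|z|\le2$ if $k=1$. When $j\ge k$ we have $|z|\ge2\tau$, so by (1) the audit flags $f$ with probability at least $1-\beta$. Thus $\mathbb E\chi(f)\ge(1-\beta)z^2/4\ge z^2/4-\beta$.

For the third claim, the bound on $n_j$ is immediate. Each level below $q$ contributes 1 to $\mathbb E[2^j]$, and level $q$ contributes 2. ∎

## 4 Learning with Low Bellman Rank

We prove a slightly stronger form of Theorem 1, which follows by taking $f^\star=Q^\star$. The proof does not use the Markov property, so it also covers the contextual decision processes of Jiang et al. (2017).

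**Theorem 4.1.** *Suppose that the Bellman rank is at most $d$ and that $f^\star\in\mathcal F$ is valid. With probability at least $1-\delta$, Algorithm 2 returns $\bar p$ with $J(\bar p)\ge J(\pi_{f^\star})-\varepsilon$. It always obeys the episode bound of Theorem 1.*

**Overview of Algorithm 2.** The algorithm keeps a weight for each hypothesis. Each round audits one roll-in drawn from the current weights. Flagged hypotheses lose a constant fraction of their weight, and every hypothesis receives a small bonus for its claimed value. The parameters are
$$\kappa=dH^2,\qquad\lambda=\frac{\varepsilon}{11\kappa},\qquad\beta=\lambda^2\kappa,\qquad\iota=\ln\frac{4N}{\delta},\qquad R=\Big\lceil\frac{\iota}{\beta}\Big\rceil .$$

> **Algorithm 2: Optimistic Weights with Audits**
>
> 1. Set $W_1(f)=1$ for all $f\in\mathcal F$.
> 2. For $t=1,\dots,R$:
>    - Let $p_t\propto W_t$. Independently draw $g_t\sim p_t$ and a uniform $h_t\in[H]$.
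>    - Let $\chi_t=\mathrm{Audit}(g_t,h_t,\beta)$. Let $x^t$ be the initial state of the audit's first episode.
>    - Set $W_{t+1}(f)=W_t(f)\exp\big(\lambda V_f(x^t)-\chi_t(f)\big)$.
> 3. Return $\bar p=\frac1R\sum_tp_t$.
>
> If the episode count is about to exceed $n_{\max}=24AR(q+2)\ln(2/\beta)$, stop and return any policy.

Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. Define
$$U_t=V_{f^\star}(x^t)-\mathbb E_{f\sim p_t}V_f(x^t),\qquad\varphi_t=\mathbb E_{f\sim p_t}\chi_t(f),\qquad b_t=\mathbb E_{f\sim p_t}[v_f-J(\pi_f)].$$
Lemma 2.1 and validity give $v_{f^\star}=J(\pi_{f^\star})$. Therefore
$$J(\pi_{f^\star})-J(p_t)=\mathbb E_tU_t+b_t. \tag{2}$$
The next two lemmas control the two terms on the right.

**Lemma 4.2 (Overestimates Are Flagged).** $b_t^2\le4\kappa\,(\mathbb E_t\varphi_t+\beta)$.

*Proof.* Let $f,g\sim p_t$ be independent. By Lemma 2.1, Cauchy–Schwarz and Lemma 2.2,
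$$b_t^2\le H\sum_h\big(\mathbb E|\mathcal E_h(f,f)|\big)^2\le\kappa\cdot\frac1H\sum_h\mathbb E\big[\mathcal E_h(g,f)^2\big].$$
Proposition 3.1(2) bounds the average over $h$ by $4(\mathbb E_t\varphi_t+\beta)$. ∎

**Lemma 4.3 (Exponential Weights).** *On every run,*
$$\lambda\sum_tU_t+\frac12\sum_t\varphi_t\le\ln N+R\lambda^2+\sum_t\chi_t(f^\star).$$

*Proof.* For $V\in[0,1]$ and $\chi\in\{0,1\}$,
$$e^{\lambda V-\chi}=e^{\lambda V}-(1-e^{-1})\chi e^{\lambda V}\le1+\lambda V+\lambda^2-\chi/2 .$$
So $\ln\sum_fW_t(f)$ starts at $\ln N$ and grows in round $t$ by at most $\lambda\,\mathbb E_{f\sim p_t}V_f(x^t)+\lambda^2-\varphi_t/2$. Its final value is at least $\ln W_{R+1}(f^\star)=\sum_t(\lambda V_{f^\star}(x^t)-\chi_t(f^\star))$. Rearranging gives the claim. ∎

*Proof of Theorem 4.1.* Since $\beta=\varepsilon^2/(121dH^2)$, the cap $n_{\max}$ has the stated order. We analyze the algorithm without the cap and show that, on a good event, the cap is not exceeded.

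Let $j_t$ be the level drawn in round $t$. Apply Lemma 2.3 with $\delta'=\delta/4$: part 1 to $2^{j_t-q}$ and to $\chi_t(f^\star)$, part 2 to $\varphi_t$, and part 3 to $U_t$. By Proposition 3.1, with probability at least $1-\delta$ all of the following hold:
$$\sum_t2^{j_t}\le2R(q+1)+2^q\iota,\qquad\qquad\sum_t\chi_t(f^\star)\le2R\beta+\ln\frac4\delta,$$
$$\sum_t\mathbb E_t\varphi_t\le2\sum_t\varphi_t+2\iota,\qquad\qquad\lambda\sum_t\mathbb E_tU_t\le\lambda\sum_tU_t+\frac{R\lambda^2}2+\iota .$$
We have $2^q\iota\le2\iota/\beta\le2R$. So the first inequality and Proposition 3.1(3) show that at most $n_{\max}$ episodes are used.

Combine the other three inequalities with Lemma 4.3. Using $\iota\le R\beta$ and $\lambda^2\le\beta$, we obtain
$$\lambda\sum_t\mathbb E_tU_t+\frac14\sum_t\mathbb E_t\varphi_t\le\frac52\iota+\frac32R\lambda^2+2R\beta\le6R\beta. \tag{3}$$
By the AM–GM inequality and Lemma 4.2,
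$$\lambda b_t\le\frac{b_t^2}{16\kappa}+4\lambda^2\kappa\le\frac14\mathbb E_t\varphi_t+\frac{17}4\beta. \tag{4}$$
Sum (4) over $t$, and use (2) and (3). This gives $\lambda R\,(J(\pi_{f^\star})-J(\bar p))\le11R\beta$. Finally, $11\beta/\lambda=\varepsilon$. ∎

*Proof of the upper bound in Theorem 3.* Let $\varepsilon=(dAH^2\ln(NT)\ln^2T/T)^{1/3}$. If $\varepsilon\ge1$, the bound is trivial. Otherwise $\ln(2dH/\varepsilon)=O(\ln T)$. Run Algorithm 2 with $\delta=1/T$, and play $\bar p$ in any remaining episodes. The expected regret is at most $n_{\max}+\varepsilon T+1=O(\varepsilon T)$. ∎

**Remark 4.4 (Q-type rank).** The Q-type Bellman rank (Jin et al., 2021) uses the errors $\mathbb E[f(x_h,a_h)-r_h-V_f(x_{h+1})]$, with all actions drawn from $\pi_g$. In this case let the audit follow $\pi_g$ throughout and average these residuals. Lemma 2.1 is unchanged, and Proposition 3.1 holds with $A$ replaced by 1. So $\tilde O(dH^2\log N/\varepsilon^2)$ episodes suffice. This is the rate that Jin et al. (2021) obtain with completeness.

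## 5 Lower Bounds

We build one family of MDPs, bound its Bellman rank, and show that its best corridor is hard to find. Both lower bounds then follow quickly.

**Parameters.** Fix $d\ge2$, $A\ge3$, and an integer $n\ge dAH^2$ with $n^{12}\le\min\{N,A^H\}$. For Theorem 2 this is the $n$ in its statement, and for Theorem 3 it is $T$. These conditions imply $H\ge12$ and $n\ge288A$. Put
$$D=d-1,\quad K=A-1,\quad L=\lceil\log_A(40n)\rceil,\quad B=A^L,\quad m=H-2L,\quad M=\lfloor N/B\rfloor .$$
Then $L\le3\log_An\le H/4$ and $40n\le B\le n^2$. Consequently $M\ge n^{10}$, and
$$m\ge H/2\ge6,\qquad M\ge\max\{\sqrt N,\ (nH)^4,\ 30^{16}\}. \tag{5}$$
The last parameter is a bias $\Delta\in(0,1/m]$, chosen later. In particular $\Delta\le1/4$.

### 5.1 The Construction

The actions are $0,1,\dots,K$. A *leaf* is a sequence of $L$ actions. Split the $B$ leaves into $D$ *groups* of size at most $2B/D$, and write $\ell\sim\ell'$ if two leaves share a group.

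Each leaf has $M$ *experts*. Let $\mathcal I$ be the set of all $BM$ experts, and let $\ell(e)$ be the leaf of expert $e$. For $a,a'\in[K]$ and $i\in[m]$, define
$$\psi(a,a')=\begin{cases}1&a=a',\\-1/(K-1)&a\ne a',\end{cases}\qquad\qquad w_i=\frac12-\frac{i\Delta}{2m}.$$
For fixed $a$ and uniform $a'$,
$$\mathbb E\psi=0,\qquad\mathbb E\psi^4\le\mathbb E\psi^2=\frac1{K-1}. \tag{6}$$

Each expert $e$ defines an MDP $\mathcal M_e$. These MDPs share a state space, which includes an absorbing sink with no reward.

- **The tree.** The first $L$ actions name a leaf $\ell$. The state records the actions taken so far, and there is no reward.
- **The corridor of $\ell$.** At layer $L+i$, for $i\in[m]$, the state is $(\ell,i,c)$. The *advice* $c\in[K]^{\mathcal I}$ is drawn uniformly and afresh at every visit.
- **Continuing.** In a corridor, action $0$ pays $\frac\Delta2\mathbf 1\{\ell=\ell(e)\}+\frac14\mathbf 1\{i=m\}$. It leads to position $i+1$, or to the sink if $i=m$.
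- **Betting.** In a corridor, an action $a\in[K]$ is a *bet* and pays nothing. It wins with probability $w_i+\Delta\,\mathbf 1\{\ell\sim\ell(e)\}\,\psi(a,c_e)$. A lost bet leads to the sink, and a won bet leads to the vault.
- **The vault.** The next $L$ actions name a leaf $\ell'$, as in the tree. The last of them pays $\frac12\mathbf 1\{\ell'=\ell(e)\}$ and leads to the sink.

This fits in $2L+m=H$ layers, and the total reward is at most $m\Delta/2+1/2\le1$. An episode contains at most one bet. Let $f_e$ be the optimal $Q$-function of $\mathcal M_e$, and let $\mathcal F=\{f_e:e\in\mathcal I\}$. Realizability holds by definition, and $|\mathcal F|\le N$.

**Lemma 5.1.** *In every $\mathcal M_e$, we have $J^\star=1/4+m\Delta/2$, and entering a corridor other than $\ell(e)$ loses at least $(m-1)\Delta/2$ in value. The Bellman rank is at most $d$.*

*Proof.* We first compute $f_e$. The entrance of the vault is worth $1/2$. In the group of $\ell(e)$, the best bet is therefore $a=c_e$, and it is worth
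$$u_i=\frac{w_i+\Delta}2=\frac14+\frac\Delta2-\frac{i\Delta}{4m}.$$
These values decrease strictly in $i$, and they lie strictly between $1/4$ and $1/4+\Delta/2$. In other groups every bet is worth $w_i/2<1/4$. Backward induction gives the unique greedy action and the value at $(\ell,i,c)$:

| Corridor $\ell$ | Action of $\pi_{f_e}$ | $V_{f_e}$ |
|---|---|---|
| $\ell=\ell(e)$ | continue | $1/4+(m-i+1)\Delta/2$ |
| $\ell\sim\ell(e)$ and $\ell\ne\ell(e)$ | bet $c_e$ | $u_i$ |
| $\ell\not\sim\ell(e)$ | continue | $1/4$ |

This proves the claims about values. It also shows that each greedy policy names its own leaf and then continues to the end of that corridor.

Now let the true MDP be $\mathcal M_e$. Consider a hypothesis $f=f_{e'}$ and a roll-in $g$ whose leaf is $\ell$. At layers $h\le L$, the MDPs $\mathcal M_e$ and $\mathcal M_{e'}$ have the same transitions and rewards, so $\mathcal E_h(g,f)=0$. At layers $h>L+m$, the roll-in is in the sink, and the error is again zero.

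Let $h=L+i$ with $i\in[m]$, and suppose first that $\ell\ne\ell(e)$. There are three cases.

- If $\ell(e')=\ell$, then $e'\ne e$. The hypothesis continues and expects a reward of $\Delta/2$ that is not paid. Its error is $\Delta/2$.
- If $\ell(e')\sim\ell$ and $\ell(e')\ne\ell$, the hypothesis bets $c_{e'}$. Its error is $\frac\Delta2\big(1-\mathbf 1\{\ell\sim\ell(e)\}\,\mathbb E\psi(c_{e'},c_e)\big)$. By (6), this equals $\frac\Delta2\mathbf 1\{e'\ne e\}$.
- If $\ell(e')\not\sim\ell$, the hypothesis continues and predicts the reward correctly. Its error is $0$.

In all three cases,
$$\mathcal E_h(g,f_{e'})=\frac\Delta2\,\mathbf 1\{\ell(e')\sim\ell\}\,\mathbf 1\{e'\ne e\}.$$
So the row of $g$ depends only on the group of $\ell$. The roll-ins with $\ell=\ell(e)$ all induce the same state distribution, and they contribute one more row. The matrix thus has at most $D+1=d$ distinct rows. ∎

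### 5.2 Hiding the Best Leaf

Say that a learner *hits* in $\mathcal M_e$ if it ever names $\ell(e)$, in the tree or in the vault. Define
$$G=\frac{D(K-1)\ln M}{1600\,\Delta^2}.$$

**Proposition 5.2.** *Suppose a learner runs at most $n$ episodes and places at most $G$ bets. If $e$ is uniform in $\mathcal I$, the learner hits in $\mathcal M_e$ with probability at most $1/4$.*

*Proof.* Let $\mathbb P_e$ be the law of the interaction with $\mathcal M_e$. Let $\mathbb P_0$ be its law in the reference MDP obtained by setting every indicator that involves $e$ to zero. Expectations below are under $\mathbb P_0$.

Fix a leaf $\ell$. Until the last step, $e$ ranges over the $M$ experts of $\ell$. Put
$$k=\Big\lfloor\frac{(K-1)\ln M}{80\Delta^2}\Big\rfloor,\qquad\Lambda=M^{1/8}.$$
Call a bet *relevant* if it is one of the first $k$ bets in the group of $\ell$. Let $\mathcal B_\ell$ be the event that the learner names $\ell$ or places more than $k$ bets in its group.

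**Step 1: Truncated likelihood ratios.** Number the visits to corridor states $s=1,\dots,nH$, padding with idle steps if needed. Let $Y_0(e)=1$ and $\tilde Y_s(e)=Y_s(e)\mathbf 1\{Y_s(e)\le\Lambda\}$. Suppose that step $s$ is a relevant bet $a$, at position $i$, with advice $c$ and outcome $y\in\{0,1\}$. Then set
$$Y_s(e)=Y_{s-1}(e)+\tilde Y_{s-1}(e)\,\Delta\,\psi(a,c_e)\,\sigma_s,\qquad\sigma_s=\frac{y-w_i}{w_i(1-w_i)} .$$
At all other steps set $Y_s(e)=Y_{s-1}(e)$. Given everything before the outcome, $\sigma_s$ has mean zero. Its second moment is at most 5, because $w_i\in[3/8,1/2]$.

The final value $Y(e)$ is the density, with respect to $\mathbb P_0$, of a law $\tilde{\mathbb P}_e$. Under this law the environment acts as the reference MDP, except that relevant bets carry the bias of $e$ as long as $Y_s(e)\le\Lambda$.

We can couple $\mathbb P_e$ and $\tilde{\mathbb P}_e$ to agree until $\mathcal B_\ell$ occurs or $Y_s(e)$ exceeds $\Lambda$. Once $Y_s(e)$ exceeds $\Lambda$, it stays fixed. Hence
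$$\mathbb P_e(\text{hit})\le\tilde{\mathbb P}_e(\mathcal B_\ell)+\tilde{\mathbb P}_e(Y(e)>\Lambda). \tag{7}$$

**Step 2: Second moments.** Let $S_s=\sum_eY_s(e)^2$ and $\theta=5\Delta^2/(K-1)$. The learner sees the advice before deciding whether and how to bet. To allow for this, define at every step
$$\zeta_s=\max_{a\in[K]}\Big|\sum_e\tilde Y_{s-1}(e)^2\Big(\psi(a,c_e)^2-\frac1{K-1}\Big)\Big| .$$
The coordinates $c_e$ are independent of each other and of the past. Bounding the squared maximum by the sum of squares and using (6) gives
$$\mathbb E\zeta_s^2\le\frac{KM\Lambda^4}{K-1}\le2M^{3/2}.$$

At a relevant bet, conditional on the past, the advice and the action, the mean of $S_s$ is at most
$$S_{s-1}+5\Delta^2\sum_e\tilde Y_{s-1}(e)^2\psi(a,c_e)^2\le(1+\theta)S_{s-1}+5\Delta^2\zeta_s .$$
Let $\nu_s\le k$ count the relevant bets up to step $s$. The mean of $(1+\theta)^{-\nu_s}S_s$ starts at $M$. At each step it grows by at most $5\Delta^2\,\mathbb E\zeta_s\le M^{3/4}$. By (5), there are at most $M^{1/4}$ steps. Since $\theta k\le\frac1{16}\ln M$, we conclude that
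$$\mathbb ES_s\le2Me^{\theta k}\le2M^{17/16}\qquad\text{for all }s. \tag{8}$$
In particular,
$$\frac1M\sum_e\tilde{\mathbb P}_e(Y(e)>\Lambda)=\frac1M\sum_e\mathbb E\big[Y(e)\mathbf 1\{Y(e)>\Lambda\}\big]\le\frac{\mathbb ES_{nH}}{M\Lambda}\le2M^{-1/16}. \tag{9}$$

**Step 3: The mixture is close to the reference.** The average $\bar Y_s=\frac1M\sum_eY_s(e)$ is a martingale with $\bar Y_0=1$. We again bound the contribution of the chosen action by the sum over all actions. By independence, (6) and (8),
$$\mathbb E(\bar Y_s-\bar Y_{s-1})^2\le\frac{5\Delta^2}{M^2}\sum_{a\in[K]}\mathbb E\Big(\sum_e\tilde Y_{s-1}(e)\psi(a,c_e)\Big)^2\le\frac{10\Delta^2}{M^2}\,\mathbb ES_{s-1}\le2M^{-15/16}.$$
Summing over the steps gives $\mathbb E(\bar Y_{nH}-1)^2\le2M^{-11/16}$. So the total variation distance between $\frac1M\sum_e\tilde{\mathbb P}_e$ and $\mathbb P_0$ is $\frac12\mathbb E|\bar Y_{nH}-1|\le M^{-1/16}$. Together with (5), (7) and (9), this yields
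$$\frac1M\sum_e\mathbb P_e(\text{hit})\le\mathbb P_0(\mathcal B_\ell)+3M^{-1/16}\le\mathbb P_0(\mathcal B_\ell)+\frac1{10}.$$

**Step 4: Averaging over leaves.** The law $\mathbb P_0$ does not depend on $\ell$. On any run the learner names at most $2n$ leaves. At most $G/(k+1)\le D/20$ groups receive more than $k$ bets, and each holds at most a $2/D$ fraction of the leaves. So the average of $\mathbb P_0(\mathcal B_\ell)$ over $\ell$ is at most $2n/B+1/10\le3/20$. Adding $1/10$ gives $1/4$. ∎

### 5.3 Sample Complexity and Regret

*Proof of Theorem 2.* Take $\Delta=4\varepsilon/(m-1)$, which is at most $1/m$. By (5),
$$G=\frac{(d-1)(A-2)(m-1)^2\ln M}{25600\,\varepsilon^2}=\Omega(n),\qquad\text{and}\qquad2\le G\le n .$$
By Lemma 5.1, entering a wrong corridor loses at least $2\varepsilon$. So an $\varepsilon$-optimal policy names $\ell(e)$ in the tree with probability at least $1/2$.

Suppose a learner succeeds with probability $2/3$ on every $\mathcal M_e$ using at most $G-1$ episodes. Run its output policy for one more episode. The combined procedure uses at most $G$ episodes, and hence at most $G$ bets. It hits with probability at least $1/3$ for every $e$, which contradicts Proposition 5.2. ∎

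*Proof of the lower bound in Theorem 3.* Take $n=T$, and set
$$\rho=\big(D(K-1)m^2\ln M\big)^{1/3}T^{2/3},\qquad\Delta=\frac{\rho}{10mT}.$$
Since $T\ge dAH^2\ln N$, we have $1000\le D(K-1)m^2\ln M\le\rho\le T$. In particular $\Delta\le1/m$. Direct calculation gives $G=\rho/16$ and $Tm\Delta/2=\rho/20$.

Let $e$ be uniform. Let $\tau$ be the first episode in which the learner hits or places its $\lfloor G\rfloor$-th bet, and let $\tau=T$ if neither happens. Apply Proposition 5.2 to the learner stopped after the episode containing that bet. It shows that a hit occurs by episode $\tau$ with probability at most $1/4$.

Every episode after $\tau$ has nonnegative conditional expected regret. So the expected regret is at least $\mathbb E\sum_{t\le\tau}(J^\star-\text{reward}_t)$.

An episode without a hit earns $1/4$ if it has no bet, and $0$ otherwise. Its term in the sum is therefore at least $m\Delta/2$, and at least $1/4$ if it has a bet. An episode with a hit contributes at least $-1$, and the sum contains at most one such episode. The expected regret, averaged over $e$, is thus at least
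$$\frac34\min\Big\{\frac{Tm\Delta}2,\ \frac{\lfloor G\rfloor}4\Big\}-\frac14=\Omega(\rho).$$
By (5), $\rho=\Omega\big((dAH^2\ln N)^{1/3}T^{2/3}\big)$. ∎

**Remark 5.3 (All roll-ins).** Theorem 2 remains true if the rank bound must hold for the larger matrix whose rows range over all policies. Remove the vault, and let a won bet pay $1/2$ and lead to the sink, in the reference MDP as well. The values and errors in Lemma 5.1 do not change. Under any policy, the state at layer $L+i$ is a mixture of the sink and of corridor states with fresh advice. So every row is a combination of the $d$ rows found in that lemma. The proofs of Proposition 5.2 and Theorem 2 apply as written.
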